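# ON THE FAILURE OF THE SADDLE POINT THEOREM IN THE STRONGLY INDEFINITE CASE, WITH AN APPLICATION TO HAMMERSTEIN EQUATIONS

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Minimax, saddle point theorem, lack of compactness, essential spectrum, Hammerstein equation.

## 1. INTRODUCTION

### 1.1. *The problem and related work*

The saddle point theorem of Rabinowitz [1] dates from 1978. Without the Palais–Smale condition (see [2, Chapter 4]), it gives the following.

*Hypotheses.* Let $H=H_1\oplus H_2$ be a Hilbert space, with $\dim H_2<\infty$. Let $J:H\to\mathbb R$ be of class $C^1$, bounded below on $H_1$, and tending to $-\infty$ at infinity on $H_2$.

**THEOREM 1 (Rabinowitz).** There is a sequence $\{x_k\}$ such that $\nabla J(x_k)\to0$.

Such a sequence will be called *stationary*. For $H_2=\{0\}$, the theorem is due to Ekeland [3].

The geometry is that of a zero-sum game in which one player has a finite dimensional strategy space. Bernhard and Rapaport [4] showed that, in Danskin's theorem, uniform regularity can replace compactness, with maximizing sequences in place of maximizers. From formulas of this type they derived minimax theorems of Von Neumann and Sion [5], in which at least one strategy set is still compact. Can the same exchange be made for both players at once? That is, if $J$ is uniformly smooth, does theorem 1 hold when $H_1$ and $H_2$ are both infinite dimensional?

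We show that it does not, and we locate exactly where it fails.

**(I)** Let $H_1$ and $H_2$ be separable and infinite dimensional, and let $\epsilon>0$. There is a function

$$J(u,v)=\tfrac12\|u\|^2-\tfrac12\|v\|^2-b(u,v)\qquad\text{with}\qquad \inf\|\nabla J\|>0, \tag{1.1}$$

where $b$ vanishes outside the unit ball, has bounded derivatives of all orders, and satisfies $\|\nabla^2b\|\le1+\epsilon$. With $\epsilon=0$, $J$ would be convex–concave and would have a saddle point.

**(II)** Let $A$ be self-adjoint with a bounded inverse, and let $\alpha<0<\beta$. The map $A-\nabla b$ has dense range for every $b$ with bounded gradient and $\alpha\le\nabla^2b\le\beta$ *if and only if* at least one of the intervals $(\alpha,0)$, $(0,\beta)$ is free of essential spectrum of $A$ (theorems S1 and S2).

**(III)** Let $f:\mathbb R\to\mathbb R$ be bounded and continuous. The map $x\mapsto x-Kf(x)$ has dense range in $L^2(0,1)$ for every bounded self-adjoint $K$ *if and only if* $f$ is monotone (theorem H).

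In (II) and (III), the "if" parts follow from classical arguments, and the "only if" parts are the contribution of this paper. The function $b$ in (II) and the operator $K$ in (III) are constructed for the purpose. No claim is made about a prescribed differential operator with a local nonlinearity.

Earlier extensions of theorem 1 follow two lines. The first keeps some compactness in the nonlinearity. Benci and Rabinowitz [6] take $\nabla b$ compact. Kryszewski and Szulkin [7] require weak sequential continuity of the gradient, and the saddle point theorems of [8, 9] belong to their framework. The second line uses convexity or concavity in some of the variables. It includes the work of Dolph [10] and Amann [11], and the density theorems of Willem [12] and Hofer [13]. Theorem S1 is of this type. The difficulty of producing stationary sequences with neither kind of hypothesis is pointed out in [14], for the Hamiltonian action functional.

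On the negative side, Lipschitz self-maps of the Hilbert ball may have no approximate fixed point [15]. This does not settle the question for gradients, to which Ekeland's principle applies. Exact critical points can be removed by approximation [16], but this gives no lower bound on the gradient. Morse theory is also known to lose its rigidity when index and coindex are infinite [17]. We know of no earlier example such as (1.1).

Our construction borrows several ideas.

- The main one is from the PPAD-hardness proof for min-max problems of Bernasconi and Castiglioni [18]; see also [19]. One uses many copies of a hard fixed point problem, with quadratic terms spread over a grid, so that some copy cancels an unknown feedback term. Those papers concern finite dimension, where solutions always exist.
- Lemma 1 is the tube construction of Hirsch, Papadimitriou and Vavasis [20], along an infinite curve.
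- Hypothesis R3 is modelled on the Pure-Circuit problem [21].
- The parity rule of lemma 3 is in the spirit of Simon and Tomkowicz [22].
- Lemma 4 adapts the duality argument of Hornik [23] to positive coefficients.

### 1.2. *General framework*

All Hilbert spaces are real and separable. A map is in $C_b^\infty$ if it is bounded and has bounded derivatives of every order. A bounded self-adjoint operator is *strongly indefinite* if it is invertible and its positive and negative spectral subspaces are both infinite dimensional. Relations between measurable functions hold almost everywhere.

## 2. TWO MAPS WITHOUT APPROXIMATE FIXED POINTS

Let $(\Omega,\mu)$ be a measure space and $P$ a map from $L^2(\Omega)$ into itself. The set where $z$ clearly disagrees with $P(z)$ is

$$E(z)=\{P(z)=0,\ z>\tfrac14\}\cup\{P(z)=1,\ z<\tfrac34\}.$$

*Hypotheses R.* There are constants $C\ge1$ and $c>0$ such that the following hold for every $z$.

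R1. $0\le P(z)\le1$, and $\mu\{P(z)\ne0\}\le C$.

R2. $P$ has a Gâteaux derivative, with $\|DP(z)\|\le C$. If $g\in L^2$ and $|g|\le1$, then $DP(z)^*g$ has norm at most $C$ in both $L^2$ and $L^\infty$, and it vanishes where $z\notin[0,1]$.

R3. $\mu(E(z))\ge c$.

Notice that R3 implies

$$\|z-P(z)\|\ge\sqrt c/4. \tag{2.1}$$

We give two examples. The first is smooth, and the second involves only pointwise nonlinearities.

### 2.1. *The discrete case*

**LEMMA 1.** There is a $C_b^\infty$ map $F$ from $\ell^2(\mathbb Z)$ into itself with $\inf\|w-F(w)\|>0$, such that the components of $F(w)$ lie in $[0,1]$ and at most eight of them are nonzero.

*Proof of the lemma.* Let $g:\mathbb R\to[0,1]$ be smooth, positive exactly on $(-2,2)$, with $g'>0$ on $(-2,0)$. Set

$$\gamma(t)=(g(t-k))_{k\in\mathbb Z},\qquad \Gamma=\gamma(\mathbb R).$$

The last nonzero component of $\gamma(t)$ shows that $\gamma$ is injective and that $\gamma'\neq0$. Moreover, $\gamma(t+1)$ is the shift of $\gamma(t)$, and $\gamma(t)\perp\gamma(t')$ when $|t-t'|\ge4$. By periodicity and compactness, all derivatives of $\gamma$ are bounded, and $\|\gamma\|$, $\|\gamma'\|$ are at least some $m>0$. For the same reason, $\|\gamma(t)-\gamma(t')\|$ can be small only if $|t-t'|$ is small.

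Let $d=d(w)$ be the distance from $w$ to $\Gamma$, and take $\rho\le m/4$ small. If $d<4\rho$, the parameters $t$ with $\|w-\gamma(t)\|<4\rho$ lie in a short interval, on which $\|w-\gamma(t)\|^2$ has second derivative at least $m^2$. Hence $w$ has a unique nearest point $\gamma(t)$. By the implicit function theorem, $t=t(w)$ and $d^2$ are smooth in this tube, with bounded derivatives of every positive order.

Choose smooth functions $\pi,p,q$ as follows:

- $\pi(t)=0$ for $t\le-1$, $\pi(t)=t$ for $t\ge1$, and $t^+\le\pi(t)\le t^++1$;
- $p(d)=4$ for $d\le\rho$, and $p(d)=-6$ for $d\ge2\rho$;
- $0\le q\le1$, $q(d)=1$ for $d\le2\rho$, and $q(d)=0$ for $d\ge3\rho$.

Set $F(w)=\gamma(0)$ outside the tube, and inside it

$$F(w)=q(d)\,\gamma\big(\pi(t+p(d))\big)+(1-q(d))\,\gamma(0).$$

Only the lower bound remains to be checked. Suppose that $d\le\rho$, or that $2\rho\le d\le3\rho$ and $t>5$. Then $F(w)\perp\gamma(t)$, so $\|w-F(w)\|\ge m-3\rho\ge\rho$. In all other cases, $F(w)\in\Gamma$ and $d\ge\rho$, so again $\|w-F(w)\|\ge\rho$. ∎

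**LEMMA 2.** Hypotheses R hold for some $P\in C_b^\infty$, with $\Omega$ countably infinite and $\mu$ the counting measure. Moreover, every $z$ has a neighborhood on which all but at most $C$ components of $P$ vanish identically.

*Proof of the lemma.* Take an integer $N$ with $3/N<\inf\|w-F(w)\|$, and let $\Omega=\mathbb Z\times\{0,\dots,N-1\}$. Let $s$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$. Define

$$w_k(z)=\frac1N\sum_l s(z_{k,l}),\qquad P(z)_{k,l}=s\big(NF_k(w(z))-l\big).$$

Then $P\in C_b^\infty$. If $F_k(w(z))=0$, then $F_k\circ w<1/(4N)$ on a ball around $z$ whose radius does not depend on $k$. On that ball, all but at most $8N$ components of $P$ vanish. This gives the last claim, R1, and the bounds in R2. The component $(k,l)$ of $DP(z)^*g$ contains the factor $s'(z_{k,l})$, which completes R2.

Suppose that $E(z)$ is empty. Then $s(z_{k,l})=P(z)_{k,l}$ whenever the latter is $0$ or $1$. Summing over $l$ gives $|w_k-F_k(w)|\le1/N$ for all $k$, and $w_k=0$ when $F_k(w)=0$. Thus $\|w-F(w)\|\le\sqrt8/N$, a contradiction. So R3 holds with $c=1$. ∎

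### 2.2. *The nonatomic case*

Give each vertex of the infinite rooted binary tree an independent label, uniform in $\{0,1\}\times[\frac13,\frac23]$. Let $(\Omega,\mu)$ be the resulting probability space. Write $\omega=(\xi,\theta,\omega_1,\omega_2)$, where $(\xi,\theta)$ is the label of the root and $\omega_1,\omega_2$ are the two labelled subtrees. These four variables are independent, and each $\omega_i$ has law $\mu$.

Let $\delta=10^{-4}$. Let $s$ now be smooth and nondecreasing, equal to $0$ on $(-\infty,-\delta]$ and to $1$ on $[\delta,\infty)$. Define $G\in C_b^\infty(\mathbb R^4)$ by

$$1-2G(\xi,\theta,a_1,a_2)=\big(1-2s(\xi-\tfrac12)\big)\big(1-2s(a_1-\theta)\big)\big(1-2s(a_2-\theta)\big).$$

**LEMMA 3.** The map $P(z)(\omega)=G(\xi,\theta,z(\omega_1),z(\omega_2))$ satisfies hypotheses R.

*Proof of the lemma.* R1 is clear. We have

$$DP(z)^*g=\sum_{i=1}^2\mathbb E\big[g\,\partial_{a_i}G\mid\omega_i=\cdot\,\big].$$

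The factor $\partial_{a_i}G$ is bounded and vanishes unless $z(\omega_i)\in[0,1]$. This gives R2.

For R3, let $B=E(z)\cup\{0<P(z)<1\}$. Since $\theta$ has density $3$ and is independent of the $\omega_i$,

$$\mu(B)\le\mu(E(z))+12\delta.$$

Let $Y=1$ where $z\le\frac12$, and $Y=-1$ elsewhere. Set

$$Y'(\omega)=(1-2\xi)\,Y(\omega_1)\,Y(\omega_2).$$

Outside $B$ we have $Y=1-2P(z)$ and $z\notin(\frac14,\frac34)$. Therefore $Y(\omega)=Y'(\omega)$ whenever $\omega$, $\omega_1$, $\omega_2$ all lie outside $B$. It follows that $\|Y-Y'\|^2\le12\mu(B)$.

Let $\mathcal F_k$ be generated by the labels at depth less than $k$, and let $m_k=\|\mathbb E[Y\mid\mathcal F_k]\|$. By martingale convergence, $m_k\to1$. By independence,

$$\mathbb EY'=0,\qquad \|\mathbb E[Y'\mid\mathcal F_{k+1}]\|=m_k^2 .$$

If $\|Y-Y'\|\le\frac14$, then $m_0\le\frac14$ and $m_{k+1}\le m_k^2+\frac14$. This forces $m_k\le\frac12$ for all $k$, which is impossible. Hence $\mu(B)>1/192$, and R3 holds with $c=1/250$. ∎

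## 3. THE GRADIENT CASE

We now transfer the obstruction to a gradient.

**THEOREM G.** There exist a Hilbert space $\mathcal H$, a strongly indefinite operator $A_0$ on $\mathcal H$, and a function $b_0$ with bounded Lipschitz gradient, such that

$$\inf_{X\in\mathcal H}\|A_0X+\nabla b_0(X)\|>0 .$$

Either one of the following may be required in addition.

(a) $b_0\in C_b^\infty$.

(b) $b_0(X)=\int_\Sigma\Phi(h_0+WX)$, where $\Sigma$ is a standard nonatomic probability space, $\Phi\in C_b^\infty(\mathbb R^d)$, $h_0\in L^\infty(\Sigma;\mathbb R^d)$, and $W:\mathcal H\to L^2(\Sigma;\mathbb R^d)$ is bounded and linear.

*Proof.* Take $P$ from lemma 2 in case (a), and from lemma 3 in case (b). Set

$$\kappa=\frac c{512},\qquad \ell_n=2+4\sum_{k=1}^{2n+1}\frac1k .$$

Since $\ell_n=O(\log n)$, we may fix $n$ such that

$$C^2\ell_n\le\kappa n. \tag{3.1}$$

Choose smooth compactly supported functions $e$ and $\tau$, with $e(t)=t^2/2$ for $|t|\le C$ and $\tau(t)=t$ for $|t|\le n$. In case (a), let $\chi$ be smooth, compactly supported, and equal to $1$ on $[0,(2n+1)C^3]$. In case (b), let $\chi\equiv1$.

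The elements of $\mathcal H$ are

$$X=\big(z,\zeta,(x_j,y_j)_{-n\le j\le n}\big),\qquad z,\zeta\in L^2(\Omega),\quad x_j,y_j\in L^2(\Omega\times\Omega).$$

Points of $\Omega\times\Omega$ are written $(\omega,\omega')$. The functions $z$, $\zeta$ and $p=P(z)$ depend on $\omega$. On the $x_j$, the map $P$ and its derivative act in the second variable:

$$(Px_j)(\omega,\omega')=P(x_j(\omega,\cdot))(\omega').$$

Let $J(X)=\frac12\langle A_0X,X\rangle+b_0(X)$, where

$$\tfrac12\langle A_0X,X\rangle=-\kappa\int z\zeta+\sum_j\iint\Big(x_jy_j+\frac j2\,y_j^2\Big),$$

$$b_0(X)=\chi\Big(\sum_j\|y_j\|^2\Big)\sum_j\iint\tau(\zeta)\,e(y_j)-\sum_j\iint p\,(Px_j)\sin y_j .$$

The operator $A_0$ consists of finitely many constant $2\times2$ blocks with negative determinant. It is therefore strongly indefinite.

The idea is as follows. Where $p(\omega)=0$, stationarity makes all the $y_j$ vanish. Where $p(\omega)=1$, inequality (2.1) keeps one of them away from zero. The equation $\nabla_\zeta J=0$ copies this information into $z$, so that $z$ agrees with $P(z)$, contrary to R3. Since the system is a gradient, this coupling also produces a reaction, carried by $\zeta$. We shall see that the reaction is only $O(\log n)$, while the indices $j$ can compensate for any reaction up to $n$.

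**PROPOSITION 1.** The function $b_0$ has property (a) or (b), respectively, and its gradient is bounded and Lipschitz.

*Proof of the proposition.* Consider case (a). By lemma 2, the last sum in $b_0$ reduces, near any point, to at most $(2n+1)C^2$ terms. Their derivatives of each order are uniformly bounded. For the first sum, $\zeta\mapsto\tau\circ\zeta$ is $C_b^\infty$ from $\ell^2$ into $\ell^\infty$. Since $e(t)/t^2$ is in $C_b^\infty(\mathbb R)$, the map $y\mapsto e\circ y$ is smooth from $\ell^2$ into $\ell^1$, and it is bounded with all its derivatives on bounded sets. The factor $\chi$ makes these bounds global.

In case (b), let $\Sigma=\Omega\times\Omega$. The integrand is a $C_b^\infty$ function of the root labels of $\omega$ and $\omega'$, and of

$$\zeta(\omega),\quad z(\omega_i),\quad y_j(\omega,\omega'),\quad x_j(\omega,\omega_i')\qquad(i=1,2,\ |j|\le n).$$

The labels define $h_0$, and the other quantities define $WX$. The gradient $W^*\nabla\Phi(h_0+WX)$ is bounded and Lipschitz.

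Suppose now that $J$ has a stationary sequence. We omit its index, and all limits below are taken along it. As $\nabla J$ is Lipschitz, the sequence remains stationary when it is modified by terms tending to zero in $\mathcal H$.

**PROPOSITION 2.** We may assume that, for every $j$,

$$|y_j|\le C,\qquad\|y_j\|^2\le C^3,\qquad y_j=0\ \text{ where }p=0\text{ or }x_j\notin[0,1]. \tag{3.2}$$

*Proof of the proposition.* We have $\nabla_{x_j}J=y_j-\tilde y_j$, with $\tilde y_j=p\,DP(x_j)^*\sin y_j$. By R1 and R2, $\tilde y_j$ satisfies (3.2). Replace $y_j$ by $\tilde y_j$.

From now on, $\chi=1$, $\chi'=0$ and $e'(y_j)=y_j$. Hence

$$r_j:=\nabla_{y_j}J=x_j+(j+\tau(\zeta))\,y_j-p\,(Px_j)\cos y_j\longrightarrow0. \tag{3.3}$$

Set $r(\omega)=\sum_j\|r_j(\omega,\cdot)\|$. Then $r\to0$ in $L^2(\Omega)$.

**PROPOSITION 3.** We may assume, in addition, that $|\zeta|\le n$.

*Proof of the proposition.* Where $y_j\ne0$, we have $x_j\in[0,1]$. Thus (3.3) gives, everywhere,

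$$|j+\tau(\zeta)|\,|y_j|\le2+|r_j|. \tag{3.4}$$

Next,

$$\nabla_zJ=-\kappa\zeta-DP(z)^*g,\qquad g(\omega)=\sum_j\int(Px_j)\sin y_j\,d\omega' .$$

Fix $\omega$. By R1, the function $Px_j(\omega,\cdot)$ has integral at most $C$ and $L^2$ norm at most $\sqrt C$. At most two indices satisfy $|j+\tau(\zeta)|<1$, and each contributes at most $C$ to $|g|$. By (3.4), any other index contributes at most

$$\frac{2C}{|j+\tau(\zeta)|}+\sqrt C\,\|r_j(\omega,\cdot)\| .$$

On either side of $-\tau(\zeta)$, the successive denominators are at least $1,2,3,\dots$ Therefore

$$|g|\le C\ell_n+\sqrt C\,r .$$

Let $\tilde g$ be $g$ truncated at $\pm C\ell_n$, so that $g-\tilde g\to0$ in $L^2$. Set $\tilde\zeta=-\kappa^{-1}DP(z)^*\tilde g$. Then $\zeta-\tilde\zeta\to0$, and $|\tilde\zeta|\le n$ by R2 and (3.1). Replace $\zeta$ by $\tilde\zeta$. This does not affect (3.2).

We keep the notations $r_j$ and $r$ for the modified sequence. Now $\tau(\zeta)=\zeta$ and $\tau'(\zeta)=1$, so

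$$\nabla_\zeta J=M-\kappa z\longrightarrow0,\qquad\text{where } M(\omega)=\tfrac12\sum_j\|y_j(\omega,\cdot)\|^2 . \tag{3.5}$$

**PROPOSITION 4.** One has $M=0$ where $p=0$, and $M\ge\kappa$ where $p=1$ and $r\le\sqrt c/8$.

*Proof of the proposition.* The first claim follows from (3.2). For the second, proposition 3 provides an index $j$ with $|j+\zeta(\omega)|\le1$. Since $|1-\cos t|\le|t|$, formula (3.3) gives, at this $\omega$,

$$|x_j-Px_j|\le2|y_j|+|r_j| .$$

Take norms in $\omega'$ and use (2.1). This gives $\sqrt c/4\le2\|y_j(\omega,\cdot)\|+\sqrt c/8$, whence $M(\omega)\ge c/512=\kappa$.

To conclude, proposition 4 shows that $|M-\kappa z|\ge\kappa/4$ on $E(z)\cap\{r\le\sqrt c/8\}$. By R3 and Chebyshev's inequality, this set has measure at least $c-o(1)$. This contradicts (3.5), so $J$ has no stationary sequence. ∎

## 4. THE EXACT RANGE OF THE SADDLE POINT THEOREM

*Hypotheses S.* $A$ is a self-adjoint operator on $H$, possibly unbounded, with domain $D(A)$ and a bounded inverse. The numbers $\alpha<0<\beta$ are finite.

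Let $(\lambda_-,\lambda_+)$ be the largest open interval containing $0$ and disjoint from the essential spectrum of $A$. Its ends may be infinite. Let $\mathcal B(\alpha,\beta)$ be the set of functions $b$ with bounded Lipschitz gradient such that

$$\alpha\|x-x'\|^2\le\langle\nabla b(x)-\nabla b(x'),x-x'\rangle\le\beta\|x-x'\|^2\qquad\forall x,x'\in H .$$

### 4.1. *At most one end of the gap is crossed*

The following argument combines the reduction of [11] with theorem 1, in the manner of [12, 13].

**THEOREM S1.** Under hypotheses S, suppose that $\alpha\ge\lambda_-$ or $\beta\le\lambda_+$. Then $(A-\nabla b)(D(A))$ is dense in $H$ for every $b\in\mathcal B(\alpha,\beta)$.

*Proof.* Adding a continuous linear function to $b$ preserves $\mathcal B(\alpha,\beta)$, so it is enough to approximate $0$. Changing $(A,b)$ into $(-A,-b)$ if necessary, we may suppose that $\alpha\ge\lambda_-$. Replacing $b$ by $(1-\eta)b$ changes its gradient by at most $\eta\sup\|\nabla b\|$, so we may even suppose that $\alpha>\lambda_-$.

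Fix $a\in(\lambda_-,\alpha)$. Let $H_1,H_2,H_3$ be the spectral subspaces of $A$ for $(0,\infty)$, $[a,0)$ and $(-\infty,a)$. Then $\dim H_2<\infty$. With $B=|A|^{-1/2}$ and $S=\operatorname{sgn}A$, set

$$J(w)=\tfrac12\langle Sw,w\rangle-b(Bw).$$

Since $\|Bv\|^2\le\|v\|^2/|a|$ on $H_3$, the function $J$ is strongly concave along $H_3$, with modulus $1-|\alpha|/|a|>0$. For $u\in H_1\oplus H_2$, the maximum

$$\bar J(u)=\max_{v\in H_3}J(u+v)$$

is thus reached at a unique point $v(u)$, which is Lipschitz in $u$. The inequalities

$$J(u'+v(u))-J(u+v(u))\le\bar J(u')-\bar J(u)\le J(u'+v(u'))-J(u+v(u'))$$

give Danskin's formula $\nabla\bar J(u)=\nabla J(u+v(u))$.

As $b$ grows at most linearly, $\bar J$ is bounded below on $H_1$ and tends to $-\infty$ at infinity on $H_2$. Theorem 1 then provides $w_k$ with $Sw_k-B\nabla b(Bw_k)\to0$. Put $x_k=Bw_k$ and $x_k'=A^{-1}\nabla b(x_k)\in D(A)$. Applying $BS$ shows that $x_k-x_k'\to0$. Hence

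$$Ax_k'-\nabla b(x_k')=\nabla b(x_k)-\nabla b(x_k')\to0 .\qquad∎$$

### 4.2. *Both ends are crossed*

**THEOREM S2.** Under hypotheses S, suppose that $\alpha<\lambda_-$ and $\beta>\lambda_+$. Then there is $b\in\mathcal B(\alpha,\beta)\cap C_b^\infty$, vanishing outside the unit ball, such that

$$\inf_{x\in D(A)}\|Ax-\nabla b(x)\|>0 .$$

*Proof.* Choose $\alpha'\in(\alpha,\lambda_-)$ and $\beta'\in(\lambda_+,\beta)$. Let $H'$ be the spectral subspace of $A$ for $[\alpha',\beta']$. The restriction $A'$ of $A$ to $H'$ is strongly indefinite. Let $\chi$ be smooth and compactly supported, with values in $[0,1]$, and equal to $1$ on $[0,1]$.

**PROPOSITION 1.** There is $b_1\in C_b^\infty(H')$, with bounded support, such that $\inf\|A'x+\nabla b_1(x)\|>0$.

*Proof of the proposition.* Take $A_0$ and $b_0$ from theorem G(a). Let $O:H'\to\mathcal H$ be a unitary map which sends the positive and negative subspaces of $A'$ onto those of $A_0$. The isomorphism $L=|A_0|^{-1/2}O|A'|^{1/2}$ satisfies $L^*A_0L=A'$. Thus $b_0\circ L$ satisfies the required inequality.

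Set $b_1(x)=\chi(\|x\|^2/R^2)\,b_0(Lx)$. Nothing is changed for $\|x\|\le R$. Since $\nabla b_1$ is bounded independently of $R\ge1$, the term $A'x$ dominates it for $\|x\|\ge R$ when $R$ is large.

**PROPOSITION 2.** There is $b_2\in C_b^\infty(H')$, with bounded support, such that $\inf\|A'x-\nabla b_2(x)\|>0$ and the spectra of all the $\nabla^2b_2(x)$ lie in one compact subinterval of $(\alpha,\beta)$.

*Proof of the proposition.* Let $b_1$ vanish for $\|x\|\ge R_0$, and let $\eta,\epsilon\in(0,1)$. Take a smooth $\psi:\mathbb R\to[\eta,1]$, equal to $\eta$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set

$$\varphi(x)=\psi\big(\epsilon\log(\|x\|/R_0)\big),\qquad b_2(x)=\tfrac12(1-\varphi(x))\langle A'x,x\rangle-\eta\,b_1(x).$$

Then $b_2$ is in $C_b^\infty$ and has bounded support. For fixed $\eta$, we have $\|x\|\,\|\nabla\varphi\|+\|x\|^2\|\nabla^2\varphi\|=O(\epsilon)$, uniformly in $x$. Hence

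$$\nabla^2b_2=(1-\varphi)A'-\eta\nabla^2b_1+O(\epsilon),$$

$$A'x-\nabla b_2(x)=\begin{cases}\eta\,(A'x+\nabla b_1(x)),&\|x\|\le R_0,\\ \varphi(x)A'x+O(\epsilon\|x\|),&\|x\|\ge R_0.\end{cases}$$

The spectrum of $(1-\varphi)A'$ lies in $[\alpha',\beta']$, and $\varphi\ge\eta$. It suffices to choose first $\eta$, and then $\epsilon$, small enough.

Now write $x=x'+x''$, with $x'\in H'$ and $x''\perp H'$, and let

$$b(x)=\chi(\|x''\|^2/R^2)\,b_2(x').$$

Its Hessian is $\chi\nabla^2b_2+O(1/R)$, so $b\in\mathcal B(\alpha,\beta)$ for large $R$. For $\|x''\|\le R$, the $H'$ component of $Ax-\nabla b(x)$ is bounded away from zero by proposition 2. For $\|x''\|\ge R$, we have $\|Ax\|\ge R/\|A^{-1}\|$, which exceeds $1+\sup\|\nabla b\|$ when $R$ is large.

Finally, replacing $b(x)$ by $\rho^2b(x/\rho)$ preserves the Hessian bounds and multiplies the infimum by $\rho$. For small $\rho$, it brings the support into the unit ball. ∎

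**COROLLARY.** Statement (I) holds. Moreover, the game (1.1) has no approximate first order equilibria on the closed balls $U\subset H_1$ and $V\subset H_2$ of radius $2$:

$$\inf_{(u,v)\in U\times V}\ \sup_{(u',v')\in U\times V}\big[\langle\nabla_uJ(u,v),u-u'\rangle+\langle\nabla_vJ(u,v),v'-v\rangle\big]>0 .$$

*Proof.* Apply theorem S2 to $A(u,v)=(u,-v)$, with $\beta=-\alpha=1+\epsilon$. If $\|(u,v)\|\le1$, every displacement of norm one is admissible, so the supremum is at least $\|\nabla J(u,v)\|$. Otherwise, the choice $u'=v'=0$ gives $\|u\|^2+\|v\|^2>1$. ∎

*Remark.* In this example, $\nabla^2_{uu}J\ge-\epsilon$ and $\nabla^2_{vv}J\le\epsilon$. By the last rescaling, $b$ and $\nabla b$ may also be taken uniformly as small as one wishes. Thus an arbitrarily small defect of convexity and concavity can remove the saddle point of the Von Neumann–Sion theorem, and leave no stationary sequence.

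## 5. APPLICATION TO HAMMERSTEIN EQUATIONS

Consider the equation of Hammerstein [24]

$$x=Kf(x)+h\qquad\text{in }L^2(0,1),$$

where $f$ is a bounded continuous real function, acting pointwise. If $K$ is compact, Schauder's theorem gives a solution. We determine the functions $f$ for which the symmetry of $K$ can replace its compactness, if only approximate solutions are required.

**THEOREM H.** Let $f:\mathbb R\to\mathbb R$ be bounded and continuous. The following are equivalent.

(i) For every bounded self-adjoint $K$ on $L^2(0,1)$, the map $x\mapsto x-Kf(x)$ has dense range.

(ii) $f$ is monotone.

For instance, there are a self-adjoint $K$ and an $h$ with $\inf_x\|x-K\sin x-h\|>0$.

The proof needs an approximation lemma. Its coefficients have to be positive, because they will become the weights of a measure.

**LEMMA 4.** Let $f$ be bounded, continuous and not monotone. Let $\Phi\in C_b^\infty(\mathbb R^d)$ and $\epsilon>0$. There are a vector $v\in\mathbb R^d$ and finitely many $c_i>0$, $w_i\in\mathbb R^d$, $a_i\in\mathbb R$ such that

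$$\Big|\nabla\Phi(t)-v-\sum_ic_if(w_i\cdot t+a_i)\,w_i\Big|\le\epsilon(1+|t|)\qquad\forall t\in\mathbb R^d .$$

*Proof of the lemma.* Consider the Banach space of continuous vector fields $\Psi$ such that $\Psi(t)/(1+|t|)\to0$ at infinity, with the corresponding weighted supremum norm. The proposed approximants form a convex cone in it. Suppose that $\nabla\Phi$ is not in the closure of this cone. By the Hahn–Banach theorem, there is an $\mathbb R^d$-valued measure $\nu$, with $\int(1+|t|)\,d|\nu|<\infty$, such that

$$\nu(\mathbb R^d)=0,\qquad\int f(w\cdot t+a)\,w\cdot d\nu(t)\ge0\quad\forall w,a,\qquad\int\nabla\Phi\cdot d\nu<0. \tag{5.1}$$

Fix $w$, and let $\nu_w$ be the image of the scalar measure $w\cdot\nu$ under $t\mapsto w\cdot t$. We show that $\nu_w=0$. This measure has zero mass and a finite first moment. Hence $N(s)=\nu_w((s,\infty))$ is integrable, and $\int\psi\,d\nu_w=\int\psi'N$ for every $C^1$ function $\psi$ with bounded derivative.

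For $r>0$, (5.1) applied to $rw$ gives $\int f(a+rs)\,d\nu_w(s)\ge0$. Integrating this over an interval of values of $a$, and using the preceding identity, shows that

$$G_r(a)=\int f(a+rs)N(s)\,ds$$

is nondecreasing in $a$. Letting $r\to0$, we find that $f\int N$ is nondecreasing. Since $f$ is not monotone, $\int N=0$. Consequently,

$$\Big|\frac1T\int_0^TG_r(a)\,da\Big|\le2\sup|f|\int|N(s)|\min\Big(1,\frac{r|s|}{|T|}\Big)ds\longrightarrow0\qquad(T\to\pm\infty).$$

The monotone function $G_r$ therefore tends to $0$ at both ends, so it vanishes identically.

If the convolution of a bounded function $f$ with an integrable function vanishes, the Fourier transform of the latter vanishes on the support of $\hat f$ [25, theorem 9.3]. As $f$ is bounded and not constant, this support contains a nonzero point. Varying $r$, we see that $\hat N$ vanishes on an open half-line with end $0$. Since $N$ is real, $N=0$, and so $\nu_w=0$.

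It follows that $\int e^{iw\cdot t}\,w\cdot d\nu(t)=0$ for every $w$. Hence $\operatorname{div}\nu=0$ as a distribution. Testing against $\Phi$ times a cutoff function, and letting the radius of the cutoff grow, gives $\int\nabla\Phi\cdot d\nu=0$. This contradicts (5.1). ∎

*Proof of the theorem.*

**PROPOSITION 1.** (ii) implies (i).

*Proof of the proposition.* Changing $(f,K)$ into $(-f,-K)$ if necessary, let $f$ be nondecreasing. Put

$$a=\|K\|,\qquad B=(K+a)^{1/2},\qquad g=f\circ(\mathrm{id}+af)^{-1}.$$

The function $g$ is bounded and continuous. Let $G$ be a primitive of $g$, and fix $h$. The function $\frac12\|w\|^2-\int G(h+Bw)$ is $C^1$ and bounded below, so it has a stationary sequence $\{w_k\}$. Let $z_k=h+Bw_k$ and $x_k=z_k-ag(z_k)$. Then $f(x_k)=g(z_k)$, and

$$x_k-Kf(x_k)-h=B\big(w_k-Bg(z_k)\big)\to0 .$$

**PROPOSITION 2.** (i) implies (ii).

*Proof of the proposition.* Suppose that $f$ is not monotone, and take the data of theorem G(b). Since $A_0$ is invertible and $\nabla\Phi$ is bounded, there is $\eta>0$ such that

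$$\|A_0X+W^*\nabla\Phi(h_0+WX)\|\ge2\eta\,(1+\|X\|)\qquad\forall X .$$

Apply lemma 4, and put

$$W_iX=w_i\cdot WX,\qquad h_i=w_i\cdot h_0+a_i,\qquad X_0=W^*v.$$

For $\epsilon$ small enough, we obtain

$$\Big\|A_0X+X_0+\sum_ic_iW_i^*f(h_i+W_iX)\Big\|\ge\eta\qquad\forall X. \tag{5.2}$$

The sum is not empty, because $A_0$ is onto. Let $\bar c=\sum_ic_i$. Let $\Sigma'$ be a disjoint union of copies of $\Sigma$, the $i$th having mass $c_i/\bar c$. This is a standard nonatomic probability space, so we may identify it with $(0,1)$.

Define $\bar h\in L^2(\Sigma')$ and $\bar W:\mathcal H\to L^2(\Sigma')$ to be $h_i$ and $W_i$ on the $i$th copy. Then (5.2) reads

$$\|A_0X+X_0+\bar c\,\bar W^*f(\bar h+\bar WX)\|\ge\eta\qquad\forall X. \tag{5.3}$$

Set

$$K=-\bar c\,\bar WA_0^{-1}\bar W^*,\qquad h=\bar h-\bar WA_0^{-1}X_0 .$$

The operator $K$ is bounded and self-adjoint. Suppose that $x_k-Kf(x_k)\to h$, and let

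$$X_k=-A_0^{-1}\big(X_0+\bar c\,\bar W^*f(x_k)\big),\qquad x_k'=\bar h+\bar WX_k=h+Kf(x_k).$$

Both $\{x_k\}$ and $\{x_k'\}$ are bounded in $L^2$, and their difference tends to zero. As $f$ is uniformly continuous on bounded intervals, $f(x_k')-f(x_k)\to0$ in measure. As $f$ is bounded, the convergence also holds in $L^2$. But at $X=X_k$, the left-hand side of (5.3) equals

$$\bar c\,\big\|\bar W^*\big(f(x_k')-f(x_k)\big)\big\|,$$

which is a contradiction. Hence $h$ is not in the closure of the range, and (i) fails.

The two propositions establish the equivalence. ∎
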